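\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Talagrand's variance bound on arbitrary product spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a square integrable function of $n$ independent random variables. When each variable takes finitely many values, Talagrand's inequality, as extended by Kiss, bounds the variance of $f$ by its influences at the price of a factor $\log(1/p_{min})$, where $p_{min}$ is the smallest probability of a value. This bound deteriorates on large alphabets and says nothing about continuous variables.

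We prove a stronger inequality, with a universal constant, for variables with arbitrary distributions and for scalar or Hilbert space valued $f$. The factor $\log(1/p_{min})$ is replaced by a pointwise weight, which measures how concentrated an influence is along a single fibre. On every probability space, the resulting functional of a fibre is, up to a universal constant, the smallest one that gives a fibrewise inequality of this form.

As an application, we obtain the variance bound $C|v|/\log|v|$ in first-passage percolation on $\Z^d$, $d\ge2$, for weights that are bounded away from $0$ and $\infty$ and form a block factor of an arbitrary i.i.d.\ field.
\end{abstract}

\section{Introduction and statement of results}

\subsection{Statement of the main results}

Consider the product of probability spaces $(\Omega_i,\mathcal F_i,\mu_i)$, $i=1,\ldots,n$. We write $\E$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm on the product, and $\E_i$ for integration in the variable $x_i$ alone. An \emph{$i$-fibre} is a copy of $\Omega_i$ obtained by fixing all the other variables. For a square integrable function $f$ we put $\Var(f)=\E|f-\E f|^2$, and we call
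\[
  \Delta_if=f-\E_if
\]
the influence of the $i$th variable. The Efron--Stein inequality \cite{ES} states that $\Var(f)\le\sum_i\|\Delta_if\|_2^2$. Talagrand \cite{Tal} improved it by a logarithmic factor for products of two-point spaces, and Kiss extended his result to finite spaces.

\begin{thm}[Theorem 1.3 of \cite{Kiss}]\label{thm:kiss}
Suppose that all the factors equal one finite probability space, whose smallest atom has mass $p_{min}>0$. Then every complex valued $f$ satisfies
\begin{equation}\label{eq:kiss}
  \Var(f)\le K\log(1/p_{min})\sum_{i=1}^n\frac{\|\Delta_if\|_2^2}{\log\left(e\|\Delta_if\|_2/\|\Delta_if\|_1\right)},
\end{equation}
where $K$ is a universal constant.
\end{thm}

Among factors that depend only on the measure, $\log(1/p_{min})$ has the best possible order. Our aim is to show that it has to be paid only at the points where $f$ actually uses a rare value of $x_i$. Put
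\[
  L(t)=1+\log^+t\qquad(t\ge0),
\]
and for a square integrable function $G\ge0$ define
\begin{equation}\label{eq:Q}
  Q_i(G)=\E\left[G^2\,\frac{L(G/\E_iG)}{L(G/\E G)}\right].
\end{equation}
The numerator compares $G$ with its mean on an $i$-fibre, and the denominator compares $G$ with its mean on the whole space. Here and in similar expressions the integrand is $0$ where $G=0$, and terms that belong to a vanishing influence are omitted. Our main result is the following.

\begin{thm}\label{thm:main}
Let $f$ be a square integrable function on a product of $n$ arbitrary probability spaces, with values in $\R$, $\mathbb C$ or a separable Hilbert space. Then
\begin{equation}\label{eq:main}
  \Var(f)\le288\sum_{i=1}^nQ_i\left(|\Delta_if|\right).
\end{equation}
More generally, $\Var(f)\le288\sum_iQ_i(G_i)$ whenever $G_i\in L^2$ and $G_i\ge|f-f_i|$ for some measurable function $f_i$ that does not depend on $x_i$.
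\end{thm}

\begin{rem}\label{rem:ES}
We always have $Q_i(G)\le4\|G\|_2^2$; see Section \ref{sub:norms}. So, unlike \eqref{eq:kiss}, the bound \eqref{eq:main} is never worse than the Efron--Stein bound by more than a universal factor. We have not optimized the constants.
\end{rem}

For a comparison with Theorem \ref{thm:kiss}, we state two consequences in terms of norms. For a function $h$ on a probability space $(\Omega,\mathcal F,\nu)$ let
\[
  \cH(h)=\int|h|^2L\left(|h|/\|h\|_{L^1(\nu)}\right)d\nu .
\]
The average of this functional over the restrictions of $\Delta_if$ to the $i$-fibres is
\[
  H_i(f)=\E\left[|\Delta_if|^2L\left(|\Delta_if|/\E_i|\Delta_if|\right)\right].
\]

\begin{cor}\label{cor:norms}
There is a universal constant $K$ such that every $f$ as in Theorem \ref{thm:main} satisfies
\begin{equation}\label{eq:H}
  \Var(f)\le K\sum_{i=1}^n\frac{H_i(f)}{\log\left(e\|\Delta_if\|_2/\|\Delta_if\|_1\right)}.
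\end{equation}
Moreover, let $2<q\le\infty$, and let $N_i$ be the $L^q(\mu_i)$ norm of $\Delta_if$ in the variable $x_i$. If $N_1,\ldots,N_n\in L^2$, then
\begin{equation}\label{eq:N}
  \Var(f)\le\frac{K}{1-2/q}\sum_{i=1}^n\frac{\|N_i\|_2^2}{\log\left(e\|N_i\|_2/\|N_i\|_1\right)}.
\end{equation}
\end{cor}

If $|\Delta_if|\le B\,\E_i|\Delta_if|$ with $B\ge1$, then $H_i(f)\le\log(eB)\|\Delta_if\|_2^2$. On a finite space one may always take $B=1/p_{min}$, so \eqref{eq:H} contains Theorem \ref{thm:kiss}. When $B$ is bounded, the factor $\log(1/p_{min})$ disappears, whatever the size of the alphabet.

Our second theorem says that $\cH$ cannot be improved by more than a universal factor, on any probability space and at any function $h$. Fix $(\Omega,\mathcal F,\nu)$. By a \emph{fibre functional} we mean a Borel map $\Psi$ from the real mean zero functions in $L^2(\nu)$ to $[0,\infty]$, with $\Psi(0)=0$ and $\Psi(th)=t^2\Psi(h)$ for $t\neq0$. Given a real $f\in L^2(\nu^n)$, let $R_i(x)$ be the square root of the value of $\Psi$ at the restriction of $\Delta_if$ to the $i$-fibre through $x$. We call $\Psi$ \emph{admissible with constant $A$} if
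\begin{equation}\label{eq:adm}
  \Var(f)\le A\sum_{i=1}^n\E\left[\frac{R_i^2}{L(R_i/\E R_i)}\right]
\end{equation}
for every $n$ and every such $f$ with $R_1,\ldots,R_n\in L^2$.

\begin{thm}\label{thm:opt}
Let $\Psi$ be a fibre functional on an arbitrary probability space, and let $c,A>0$.
\begin{enumerate}[(a)]
\item If $\Psi\ge c\,\cH$, then $\Psi$ is admissible with constant $1728/c$.
\item If $\Psi$ is admissible with constant $A$, then $\Psi\ge\cH/(3A)$.
\end{enumerate}
\end{thm}

\subsection{Background and further motivation for Theorem \ref{thm:main}}

A bound of the form \eqref{eq:kiss} was also obtained by Kalai and Mossel \cite{KM}. Cordero-Erausquin and Ledoux \cite{CL} proved a version for hypercontractive Markov semigroups, which includes Talagrand's refinement in terms of Orlicz norms. Their constant involves the logarithmic Sobolev constant. For the operators $\Delta_i$ this brings back $\log(1/p_{min})$, and for Dirichlet forms of gradient type it requires smoothness of $f$. Later extensions treat Banach space valued functions on the discrete cube \cite{CE}, dependent spins \cite{KLMM,CCZ} and influences of higher order \cite{HL}. On the uniform discrete cube the numerator in \eqref{eq:Q} equals $1$ for $G=|\Delta_if|$. There \eqref{eq:main} is a form of the Orlicz refinement, and we claim nothing new.

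For $\{0,1\}$-valued functions, bounds that do not depend on the underlying space go back to Bourgain, Kahn, Kalai, Katznelson and Linial \cite{BKKKL}; see also \cite{Fri}. The result closest to ours is due to Keller \cite[Proposition 5]{Kel}. Let $\eta(t)=-t\log t-(1-t)\log(1-t)$. He showed, up to normalization, that every measurable $f:[0,1]^n\to\{0,1\}$ satisfies
\begin{equation}\label{eq:keller}
  \Var(f)\le K\sum_{i=1}^n\frac{J_i}{\log(e/J_i)},\qquad J_i=\E\,\eta(\E_if),
\end{equation}
and that $\eta$ is optimal for such bounds. Theorem \ref{thm:main} implies both \eqref{eq:kiss} and \eqref{eq:keller}; see Section \ref{sub:norms}.

We know of no earlier bound of this kind that holds for all square integrable functions on all product spaces. One was claimed in \cite[Theorem 3.3]{Hat}, namely $\Var(f)\le10\sum_i\|\Delta_if\|_2^2/\log(1/I_f(i))$, where $I_f(i)$ is the probability that $f$ is not constant on a random $i$-fibre. Kiss \cite{Kiss} observed that the indicator of a small square in $[0,1]^2$ refutes this claim, and repaired it on finite spaces by inserting $\log(1/p_{min})$. The same example shows that \eqref{eq:N} fails for $q=2$ with any constant. Since $\|\Delta_if\|_1^2\le I_f(i)\|\Delta_if\|_2^2$, inequality \eqref{eq:H} gives a repair on every product space:
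\[
  \Var(f)\le2K\sum_{i=1}^n\frac{H_i(f)}{\log(e/I_f(i))}.
\]

\medskip

Theorem \ref{thm:kiss} was motivated by first-passage percolation. Benjamini, Kalai and Schramm \cite{BKS} proved the variance bound $C|v|/\log|v|$ for independent two-valued weights. Damron, Hanson and Sosoe \cite{DHS} extended it to general independent weights with $2+\log$ moments and a subcritical atom at zero. Van den Berg and Kiss \cite{BK} used Theorem \ref{thm:kiss} to treat dependent weights that are suitably encoded by \emph{finite-valued} independent variables. Their encodings may have unbounded range. For encodings of bounded range, Theorem \ref{thm:main} removes all assumptions on the encoding variables.

Let $(X_z)_{z\in\Z^d}$ be i.i.d.\ with values in any measurable space, let $r\ge0$ be an integer, and let $0<\alpha\le\beta<\infty$. Give the edge $e$ from $y$ to its neighbour in the $j$th positive direction the weight
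\[
  t_e=\psi_j\left((X_{y+z})_{\|z\|_\infty\le r}\right),
\]
where $\psi_1,\ldots,\psi_d$ are measurable functions with values in $[\alpha,\beta]$. They need not be monotone or continuous. Let $T(u,v)$ be the least total weight of a path from $u$ to $v$, and let $|v|$ denote the $\ell^1$ norm.

\begin{cor}\label{cor:fpp}
For $d\ge2$ there is a constant $C=C(d,r,\alpha,\beta)$ such that in the model above
\[
  \Var\left(T(0,v)\right)\le C\,\frac{|v|}{\log|v|}\qquad\mbox{whenever }|v|\ge2 .
\]
\end{cor}

\medskip

We close the introduction by describing the method. The proofs in \cite{Tal,Kiss} split the variance by dividing the squared norm of each orthogonal component equally among its variables, and then bound the share of each variable separately. This cannot give \eqref{eq:main}. Indeed, let $f=x_1\mathbf 1_S(x_2)$, where $x_1$ is a fair sign and $\mu_2(S)=\theta$. The share of the first variable is at least $\theta/2$, whereas $Q_1(|\Delta_1f|)=\theta/\log(e/\theta)$.

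We follow instead the scheme of \cite{BKKKL,Fri,Kel}: make the function monotone, and expand each variable in binary digits. Binary digits were used for a real valued function in \cite{DHS}, where the function is monotone from the start. For a general $f$, the difficulty is that rearranging one variable changes the distribution of $f$ on the fibres of all the others. For Boolean functions this distribution is described by one number, and Keller controls it by the concavity of $\eta$. Our new step is Lemma \ref{lem:key}. For each digit separately we truncate $f$ between two barriers, and we rearrange the barriers together with $f$.

\section{Proof of Theorem \ref{thm:main}}

\subsection{A hypercontractive estimate}

Equip $(0,1)^n$ with Lebesgue measure. The binary digits of the coordinates $s_1,\ldots,s_n$ are independent fair bits, indexed by the pairs $b=(i,k)$ with $1\le i\le n$ and $k\ge1$. Let $\sigma_{ik}$ flip the $k$th digit of $s_i$. This map is defined almost everywhere and preserves the measure, so
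\[
  \delta_{ik}F=\tfrac12\left(F-F\circ\sigma_{ik}\right)
\]
defines a contraction on every $L^p$. Let $\chi_S$ be the Walsh function of a finite set $S$ of digits, and let $\hat g(S)=\int g\chi_S$. We use the Bonami--Beckner inequality \cite{Bon,Bec}:
\begin{equation}\label{eq:BB}
  \sum_S(q-1)^{|S|}\hat g(S)^2\le\|g\|_q^2\qquad\mbox{for real }g\in L^2\mbox{ and }1\le q\le2 .
\end{equation}
It is usually stated for finitely many bits; conditioning on finitely many digits and passing to the limit gives \eqref{eq:BB}. The next lemma is a small variant of the argument in \cite[Section 4]{BKS}.

\begin{lem}\label{lem:cube}
Every real $F\in L^2((0,1)^n)$ satisfies
\[
  \Var(F)\le2\sum_{i=1}^n\sum_{k\ge1}\int_1^2\|\delta_{ik}F\|_1^{2-p}\,\|\delta_{ik}F\|_p^p\,dp .
\]
\end{lem}

\begin{proof}
For a digit $b$ we have $\chi_{\{b\}}\delta_bF=\sum_{S\ni b}\hat F(S)\chi_{S\setminus\{b\}}$. Apply \eqref{eq:BB} to this function and integrate over $q$. This gives
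\[
  \sum_{S\ni b}\frac{\hat F(S)^2}{|S|}\le\int_1^2\|\delta_bF\|_q^2\,dq ,
\]
and the sum of the left hand sides over $b$ is $\Var(F)$. Substitute $q=2/(3-p)$ with $p\in[1,2]$, so that $0<dq/dp\le2$. Since $1/q=(1-p/2)+(p/2)/p$, H\"older's inequality gives $\|g\|_q^2\le\|g\|_1^{2-p}\|g\|_p^p$ for every $g$. The lemma follows.
\end{proof}

\subsection{Finding a suitable rearrangement}

Let $v$ be a real measurable function on a product of probability spaces. We replace its $j$th variable by $s\in(0,1)$, by taking the quantile function on each $j$-fibre:
\[
  (S_jv)(\ldots,s,\ldots)=\inf\left\{t\in\R:\ \mu_j\{\xi:v(\ldots,\xi,\ldots)\le t\}\ge s\right\}.
\]
This function is finite. It is jointly measurable, because $S_jv\le t$ holds exactly when $\E_j\mathbf 1_{\{v\le t\}}\ge s$. Define $v^*=S_n\cdots S_1v$, which is a function on $(0,1)^n$. The following properties are classical, and we recall their proofs.

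\begin{lem}\label{lem:rearr}
Let $v,w$ be real measurable functions on $\Omega_1\times\cdots\times\Omega_n$.
\begin{enumerate}[(a)]
\item $v^*$ has the same distribution as $v$.
\item If $v\le w$, then $v^*\le w^*$.
\item If $v$ does not depend on $x_i$, then $v^*$ does not depend on $s_i$.
\item $v^*$ is nondecreasing in each variable.
\item $\|v^*-w^*\|_p\le\|v-w\|_p$ for $1\le p<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Properties (a), (b) and (c) hold for each $S_j$, hence for the composition. The function $S_iv$ is nondecreasing in the $i$th variable. For $j\ne i$ the map $S_j$ keeps this property, since it preserves the order between two sections in that variable. This proves (d).

By Fubini's theorem it suffices to prove (e) for $n=1$. For $y\ge0$ we have
\[
  \E(v-w-y)^+=\int_\R\Prob(w+y\le t<v)\,dt\ge\int_\R\left(\Prob(v>t)-\Prob(w+y>t)\right)^+dt .
\]
The right hand side depends only on the two distributions. For $v^*,w^*$ equality holds, since the sets $\{v^*>t\}$ and $\{w^*+y>t\}$ are nested. Adding the same inequality with $v$ and $w$ interchanged, we get
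\[
  \int(|v^*-w^*|-y)^+\le\E(|v-w|-y)^+ .
\]
For $p=1$ take $y=0$. For $p>1$ integrate against $p(p-1)y^{p-2}dy$.
\end{proof}

\subsection{Influences of the digits}

The following lemma is the core of the proof. Note that the same function $f^*$ serves for all $i$.

\begin{lem}\label{lem:key}
Let $f$, $f_i$ and $m\ge0$ be real square integrable functions, where $f_i$ and $m$ do not depend on $x_i$. Put $g=f-f_i$. Then
\begin{equation}\label{eq:key1}
  \|\delta_{ik}f^*\|_1\le\|g\|_1\qquad\mbox{for all }k\ge1,
\end{equation}
and for $1\le p\le2$,
\begin{equation}\label{eq:key2}
  \sum_{k\ge1}\|\delta_{ik}f^*\|_p^p\le12\,\E\left[|g|^p\log^+(|g|/m)+m^p\right].
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:rearr}(c) we have $\delta_{ik}f^*=\delta_{ik}(f^*-f_i^*)$. So \eqref{eq:key1} follows from Lemma \ref{lem:rearr}(e). We prove \eqref{eq:key2} in three steps.

\textbf{Step 1} Fix $k$, and define two barriers and a truncation of $f$ by
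\[
  v=f_i-2^{k/4}m,\qquad w=f_i+2^{k/4}m,\qquad u=\max\left(v,\min(f,w)\right).
\]
Then $|f-u|=(|g|-2^{k/4}m)^+$. Since $\delta_{ik}$ is a contraction, Lemma \ref{lem:rearr}(e) gives
\begin{equation}\label{eq:tail}
  \|\delta_{ik}(f^*-u^*)\|_p^p\le\|f-u\|_p^p\le\E\left[|g|^p\,\mathbf 1_{\{|g|>2^{k/4}m\}}\right].
\end{equation}

\textbf{Step 2} By Lemma \ref{lem:rearr}, we have $v^*\le u^*\le w^*$, the functions $v^*,w^*$ do not depend on $s_i$, and $u^*$ is nondecreasing in $s_i$. Fix all the variables except $s_i$. Cut $(0,1)$ into the $2^{k-1}$ open dyadic intervals $I$ of length $2^{1-k}$, and let $\omega_I$ be the oscillation of $u^*$ on $I$. Monotonicity gives $\sum_I\omega_I\le w^*-v^*$. Flipping the $k$th digit preserves each $I$, so $|\delta_{ik}u^*|\le\omega_I/2$ almost everywhere on $I$. As $p\ge1$,
\[
  \int_0^1|\delta_{ik}u^*|^p\,ds_i\le2^{1-k}\sum_I\left(\frac{\omega_I}2\right)^p\le2^{1-k}\left(\frac{w^*-v^*}2\right)^p .
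\]
Integrate over the other variables, and apply Lemma \ref{lem:rearr}(e) to the two barriers. As $p\le2$, we obtain
\begin{equation}\label{eq:bulk}
  \|\delta_{ik}u^*\|_p^p\le2^{1-k}\left\|\frac{w-v}2\right\|_p^p=2^{1-k}2^{kp/4}\,\E m^p\le2^{1-k/2}\,\E m^p .
\end{equation}

\textbf{Step 3} By \eqref{eq:tail}, \eqref{eq:bulk} and the inequality $(x+y)^p\le2(x^p+y^p)$,
\[
  \|\delta_{ik}f^*\|_p^p\le2\,\E\left[|g|^p\,\mathbf 1_{\{|g|>2^{k/4}m\}}\right]+4\cdot2^{-k/2}\,\E m^p .
\]
Now sum over $k$. At most $(4/\log2)\log^+(|g|/m)$ integers $k\ge1$ satisfy $|g|>2^{k/4}m$. Since $8/\log2<12$ and $4\sum_{k\ge1}2^{-k/2}<12$, we get \eqref{eq:key2}.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}

We first record an elementary bound. Let $G\ge0$ be square integrable, let $m=\E_iG$, and let $\tau>0$. Note that $G=0$ almost everywhere on $\{m=0\}$. Since $L$ is nondecreasing and $L(t)\le\max(1,t)$,
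\begin{equation}\label{eq:small}
  \E\left[G\,L(G/m)\mathbf 1_{\{G\le\tau\}}\right]\le\E\left[G\,L(\tau/m)\right]=\E\left[m\,L(\tau/m)\right]\le\E G+\tau .
\end{equation}

\begin{lem}\label{lem:integral}
With $G$ and $m$ as above and $a=\E G>0$,
\[
  \int_1^2a^{2-p}\,\E\left[G^pL(G/m)\right]dp\le6\,Q_i(G).
\]
\end{lem}

\begin{proof}
If $t\ge a$ and $y=\log(t/a)$, then
\[
  \int_1^2a^{2-p}t^p\,dp=t^2\int_0^1e^{-sy}\,ds\le t^2\min(1,1/y)\le\frac{2t^2}{L(t/a)} .
\]
If $0\le t<a$, the same integral is at most $at$. So, by \eqref{eq:small} with $\tau=a$, the quantity to be estimated is at most $2Q_i(G)+2a^2$. Finally, the Cauchy--Schwarz inequality gives
\[
  a^2\le\E\left[\frac{G^2}{L(G/a)}\right]\E\,L(G/a)\le Q_i(G)\,\E\left[1+G/a\right]=2Q_i(G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove the general statement, since \eqref{eq:main} is the case $f_i=\E_if$, $G_i=|\Delta_if|$. We regard the Hilbert space as a real one. Projecting $f$ and the $f_i$ orthogonally onto a finite dimensional subspace preserves the hypothesis, with the same $G_i$. By monotone convergence we may therefore assume that the values lie in some $\R^N$.

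Put $m_i=\E_iG_i$ and $a_i=\E G_i$. We pass to real valued functions by the usual Gaussian averaging. Let $\gamma$ be a standard Gaussian vector in $\R^N$, and set
\[
  g_i^\gamma=\langle\gamma,f-f_i\rangle,\qquad A_i(\gamma)=\|g_i^\gamma\|_1 .
\]
For fixed $\gamma$, apply Lemma \ref{lem:cube} to $\langle\gamma,f\rangle^*$, and then use Lemma \ref{lem:rearr}(a) and Lemma \ref{lem:key}. This gives
\begin{equation}\label{eq:fixedgamma}
  \Var\left(\langle\gamma,f\rangle\right)\le24\sum_{i=1}^n\int_1^2A_i(\gamma)^{2-p}\,\E\left[|g_i^\gamma|^p\log^+(|g_i^\gamma|/m_i)+m_i^p\right]dp .
\end{equation}
The average of the left hand side over $\gamma$ is $\Var(f)$.

To average the right hand side, fix $i$ and $x$. We have $|g_i^\gamma(x)|\le G_i(x)|\xi|$, where $\xi$ is the scalar product of $\gamma$ with a unit vector that depends on $i$ and $x$. Thus $\xi$ is standard normal. By Minkowski's inequality, $\|A_i\|_{L^q(\gamma)}\le a_i\|\xi\|_{L^q(\gamma)}$ for $q\ge1$. H\"older's inequality, used with $q=2$ and $q=3$, now yields
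\[
  \E_\gamma A_i^{2-p}\le a_i^{2-p},\qquad
  \E_\gamma\left[A_i^{2-p}|\xi|^p\right]\le a_i^{2-p},\qquad
  \E_\gamma\left[A_i^{2-p}|\xi|^{p+1}\right]\le a_i^{2-p}\,\E_\gamma|\xi|^3\le2a_i^{2-p}.
\]
Also $\log^+(G_i|\xi|/m_i)\le\log^+(G_i/m_i)+|\xi|/2$. Hence the average over $\gamma$ of the integrand in \eqref{eq:fixedgamma} is at most
\[
  a_i^{2-p}\,\E\left[G_i^p\log^+(G_i/m_i)+G_i^p+m_i^p\right]\le2a_i^{2-p}\,\E\left[G_i^pL(G_i/m_i)\right],
\]
where we used $\E m_i^p\le\E G_i^p$. By Lemma \ref{lem:integral}, $\Var(f)\le24\cdot2\cdot6\sum_iQ_i(G_i)$.
\end{proof}

\section{Proofs of the remaining results}

\subsection{Bounds in terms of norms}\label{sub:norms}

\begin{lem}\label{lem:norm}
Let $G\ge0$, $m=\E_iG$ and $a>0$. If $\E[G^2L(G/m)]\le H<\infty$, then
\[
  \E\left[G^2\,\frac{L(G/m)}{L(G/a)}\right]\le\frac{6H}{L(\sqrt H/a)} .
\]
\end{lem}

\begin{proof}
Put $\rho=\sqrt H/a$. If $\rho\le1$, the claim follows from $L\ge1$. Otherwise let $\tau=a\sqrt\rho=\sqrt{H/\rho}$. On $\{G>\tau\}$ we have $L(G/a)\ge L(\rho)/2$, so this set contributes at most $2H/L(\rho)$. By \eqref{eq:small}, its complement contributes at most
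\[
  \tau(\E G+\tau)\le2\tau\sqrt H=\frac{2H}{\sqrt\rho}\le\frac{4H}{L(\rho)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norms}]
We combine \eqref{eq:main} with Lemma \ref{lem:norm} for $G=|\Delta_if|$ and $a=\|\Delta_if\|_1$. For \eqref{eq:H} we may assume that $H_i(f)$ is finite. Take $H=H_i(f)$, and note that $\sqrt H\ge\|\Delta_if\|_2$.

For \eqref{eq:N} put $\varepsilon=1-2/q$. On any probability space, H\"older's inequality gives $\int|h|^{2+\varepsilon}\le\|h\|_1^\varepsilon\|h\|_q^2$. Since $\log^+t\le t^\varepsilon/\varepsilon$, it follows that
\[
  \cH(h)\le\|h\|_2^2+\|h\|_q^2/\varepsilon\le2\|h\|_q^2/\varepsilon .
\]
So we may take $H=2\|N_i\|_2^2/\varepsilon$. Then $\sqrt H\ge\|N_i\|_2$ and $a\le\|N_i\|_1$, and \eqref{eq:N} follows.
\end{proof}

Keller's inequality \eqref{eq:keller} follows in the same way. On a fibre where a Boolean $f$ has mean $t$ or $1-t$, with $0<t\le1/2$, the restriction $h$ of $\Delta_if$ satisfies
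\[
  \|h\|_1=2t(1-t)\le\eta(t),\qquad\cH(h)\le t(1-t)\log\frac e{2t}\le\eta(t).
\]
Hence $\|\Delta_if\|_1\le J_i$, and Lemma \ref{lem:norm} with $H=J_i$ gives $Q_i(|\Delta_if|)\le12J_i/\log(e/J_i)$.

\begin{proof}[Proof of Remark \ref{rem:ES}]
Let $m=\E_iG$, $a=\E G$ and $\rho=a/m$. Since $L(G/m)\le L(G/a)+\log^+\rho$,
\[
  Q_i(G)\le\E G^2+\E\left[\frac{G^2\log^+\rho}{L(G/a)}\right].
\]
Where $G>a\sqrt\rho$, the last integrand is at most $2G^2$. Elsewhere it is at most $Ga\sqrt\rho\log^+\rho$, and the integral of this function in $x_i$ is $a^2\rho^{-1/2}\log^+\rho\le a^2$. So $Q_i(G)\le3\E G^2+a^2\le4\E G^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

For (a) we may assume by scaling that $c=1$. Let $G=|\Delta_if|$. Then $\E_iG\le R_i$, so $\E G\le\E R_i$. Apply Lemma \ref{lem:norm} on each $i$-fibre separately, with $H=R_i^2$ and $a=\E R_i$. We get
\[
  Q_i(G)\le\E\,\E_i\left[G^2\,\frac{L(G/\E_iG)}{L(G/\E R_i)}\right]\le6\,\E\left[\frac{R_i^2}{L(R_i/\E R_i)}\right],
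\]
and (a) follows from \eqref{eq:main}.

For (b) we test \eqref{eq:adm} on product functions. The argument is related to the fact that inequalities of Talagrand's type imply logarithmic Sobolev inequalities \cite{BH,CL}. The use of shifts of $h$ is in the spirit of \cite{BG}. Fix a real mean zero $h\ne0$ with $\Psi(h)<\infty$. For a nonzero real $u\in L^2(\nu)$ put
\[
  \kappa(u)=\int u^2\log\left(|u|/\|u\|_1\right)d\nu .
\]
From $\log t\ge1-1/t$ we get $\kappa(u)\ge\Var(|u|)\ge0$. The value $+\infty$ is allowed.

\textbf{Step 1} We show that
\begin{equation}\label{eq:kappa}
  \kappa(\lambda+h)\le A\,\Psi(h)\qquad\mbox{for every }\lambda\in\R .
\end{equation}
Let $u=\lambda+h$. Scaling $\lambda$ and $h$ together, we may assume that $\|u\|_2=1$, and then $|\lambda|<1$. The function $f=\prod_{j=1}^nu(x_j)$ satisfies
\[
  \Var(f)=1-\lambda^{2n},\qquad\Delta_if=h(x_i)\prod_{j\ne i}u(x_j),\qquad R_i=\sqrt{\Psi(h)}\prod_{j\ne i}|u(x_j)| .
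\]
Let $Y_1,Y_2,\ldots$ be independent copies of $\log(|u|/\|u\|_1)$ under the probability measure $u^2d\nu$. Then \eqref{eq:adm} reads
\begin{equation}\label{eq:tensor}
  1-\lambda^{2n}\le A\,\Psi(h)\,\E\left[\frac n{1+(Y_1+\cdots+Y_{n-1})^+}\right].
\end{equation}
We have $\E Y_1=\kappa(u)$ and $\E e^{-Y_1}=\|u\|_1^2\le1$. We may assume that $\kappa(u)>0$; let $0<b<\kappa(u)$. The convex function $\theta\mapsto\E e^{-\theta(Y_1-b)}$ is finite on $[0,1]$, and its right derivative at $0$ is $b-\kappa(u)\in[-\infty,0)$. So it takes a value smaller than $1$. By Markov's inequality, $\Prob(Y_1+\cdots+Y_{n-1}\le b(n-1))$ decays exponentially in $n$. Letting $n\to\infty$ in \eqref{eq:tensor}, we obtain $1\le A\Psi(h)/b$. This proves \eqref{eq:kappa}.

\textbf{Step 2} Taking $\lambda=0$ gives $\kappa(h)\le A\Psi(h)$. As $\lambda\to+\infty$, the functions $|\lambda+h|-\lambda$ converge to $h$ and are dominated by $|h|$. Hence $\Var(|\lambda+h|)\to\|h\|_2^2$, and \eqref{eq:kappa} gives $\|h\|_2^2\le A\Psi(h)$. Finally, $t^2\log(1/t)\le1$ on $(0,1)$, so
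\[
  \cH(h)\le\|h\|_2^2+\kappa(h)+\|h\|_1^2\le3A\,\Psi(h).
\]
This completes the proof of Theorem \ref{thm:opt}. \qed

\subsection{Proof of Corollary \ref{cor:fpp}}

Put $\ell=|v|$. Below, $C$ denotes constants that depend only on $d,r,\alpha,\beta$. We use the averaging idea of \cite{BKS}, in the form given in \cite{AZ,DHS}. The variables $W_z$ below play the role of the logarithmic weights in \cite{DHS}.

\textbf{Step 1} Let $T_u=T(u,u+v)$, and let $\Gamma_u$ be an optimal path for $T_u$, selected by a translation invariant rule. It has at most $\beta\ell/\alpha$ edges. Put
\[
  M=\lceil\ell^{1/4}\rceil,\qquad B=\{0,\ldots,M-1\}^d,\qquad f=M^{-d}\sum_{u\in B}T_u .
\]
Since $|f-T(0,v)|\le2\beta dM$, it suffices to show that $\Var(f)\le C\ell/\log\ell$.

Let $\cE_z$ be the set of the $D=d(2r+1)^d$ edges whose weights involve $X_z$. Let $T_{u,z}$ be the value of $T_u$ after all the weights in $\cE_z$ are raised to $\beta$. It does not depend on $X_z$. The difference $G_{u,z}=T_{u,z}-T_u$ satisfies
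\begin{equation}\label{eq:Guz}
  0\le G_{u,z}\le\beta D\,\mathbf 1_{\{\Gamma_u\cap\cE_z\ne\emptyset\}} .
\end{equation}
All these passage times, for $u\in B$, are functions of one finite family of the variables $X_z$. So Theorem \ref{thm:main} gives
\begin{equation}\label{eq:fppmain}
  \Var(f)\le288\sum_zQ_z(G_z),\qquad\mbox{where }G_z=M^{-d}\sum_{u\in B}G_{u,z} .
\end{equation}

\textbf{Step 2} We bound the numerator in $Q_z(G_z)$. For $S\subseteq\cE_z$, let $\pi_{z,S}$ be the conditional probability, given the whole field $X$, that resampling $X_z$ does not increase $\sum_{e\in S}t_e$. Put
\[
  \pi_z=\min_{S\subseteq\cE_z}\pi_{z,S},\qquad W_z=L(1/\pi_z).
\]
Take $S=\Gamma_u\cap\cE_z$. If resampling does not increase the sum over $S$, then it does not increase $T_u$, and so it does not decrease $G_{u,z}$. Hence $\E_zG_{u,z}\ge\pi_zG_{u,z}$. Averaging over $u$, we get
\begin{equation}\label{eq:num}
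  L(G_z/\E_zG_z)\le W_z .
\end{equation}
Given the variables other than $X_z$, the quantity $\pi_{z,S}$ is the distribution function of a random variable evaluated at that variable. Thus $\Prob(\pi_{z,S}\le s)\le s$, so $\E\pi_{z,S}^{-1/2}\le2$, and
\begin{equation}\label{eq:expW}
  \E e^{W_z/2}\le2^{D+1}\sqrt e .
\end{equation}

\textbf{Step 3} We turn to the denominator. By \eqref{eq:Guz} and translation invariance,
\[
  \E G_z\le\beta DM^{-d}\,\E\,\#\{u\in B:\Gamma_0\cap\cE_{z-u}\ne\emptyset\}.
\]
The sets $\cE_{z-u}$, $u\in B$, lie in a box of diameter at most $CM$. The part of $\Gamma_0$ between its first and last visits to this box is optimal, so it has at most $CM$ edges. Each edge lies in at most $C$ of the sets. Therefore $\E G_z\le CM^{1-d}\le C\ell^{-1/4}$.

For $a>0$ the function $t\mapsto t/L(t/a)$ is nondecreasing, and $G_z\le\beta D$. Together with \eqref{eq:num}, this gives
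\[
  Q_z(G_z)\le\frac{\beta D}{L(\beta D/\E G_z)}\,\E[G_zW_z]\le\frac C{\log\ell}\,\E[G_zW_z].
\]
Let $\mathcal P$ be the set of paths from $0$ with at most $\beta\ell/\alpha$ edges. For $\Gamma\in\mathcal P$, let $W(\Gamma)$ be the sum of $W_z$ over the sites $z$ with $\Gamma\cap\cE_z\ne\emptyset$. By \eqref{eq:Guz}, \eqref{eq:fppmain} and translation invariance,
\begin{equation}\label{eq:fpplast}
  \Var(f)\le\frac C{\log\ell}\,\E\max_{\Gamma\in\mathcal P}W(\Gamma).
\end{equation}

\textbf{Step 4} The variable $W_z$ depends only on the $X_y$ with $\|y-z\|_\infty\le2r$. So the $W_z$ are independent within each of the $N=(4r+1)^d$ cosets of $(4r+1)\Z^d$. Each sum $W(\Gamma)$ has at most $C\ell$ terms. H\"older's inequality over the cosets and \eqref{eq:expW} give $\E e^{W(\Gamma)/(2N)}\le e^{C\ell}$. Since $|\mathcal P|\le e^{C\ell}$, Jensen's inequality yields
\[
  \E\max_{\Gamma\in\mathcal P}W(\Gamma)\le2N\log\sum_{\Gamma\in\mathcal P}\E e^{W(\Gamma)/(2N)}\le C\ell .
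\]
With \eqref{eq:fpplast}, this proves Corollary \ref{cor:fpp}. \qed

\end{document}
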